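# A Short Proof of the Convergence of Finite Element Optimal Shapes for the 2D Heat Equation

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider optimal design for the Dirichlet heat equation among the open subsets of a planar polygon whose complements have at most $N$ connected components. The equation is discretized by P1 elements on regular meshes and by the implicit Euler method. Cea and Zuazua proved that, if the discrete costs converge along all $H^c$-convergent sequences of domains, then the discrete minima converge and the limits of discrete optimal shapes are optimal. We give a self-contained proof of this theorem from two short geometric lemmas. We also give an elementary proof of the convergence of the discrete states, in $H_0^1$ at almost every time. One Poincaré inequality replaces the appeal to Šverák's theorem, and dominated convergence replaces the parabolic compactness arguments. For continuous non-negative integrands bounded by $c(|u|^2+|\nabla u|^2)$ and the rectangle rule in time, this gives the theorem without its convergence hypothesis, for all $L^2$ data.

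## 1 Introduction

We study the approximation of a minimization problem whose unknown is the planar domain in which the heat equation holds. The question is whether optimal shapes computed on a mesh approach optimal shapes of the continuous problem as the mesh is refined. D. Chenais and E. Zuazua [4, 5] answered it for the Laplace equation, in the class of domains of V. Šverák [14]. M. Cea and E. Zuazua [3] treated the heat equation. Our purpose is to simplify the proof of their result.

The setting is the following.

- $\mathcal C\subset\mathbf R^2$ is a non-empty bounded Lipschitz open set, polygonal since it is to be triangulated. $\mathcal O$ is the family of all its open subsets, including the empty one.

- For $\Omega\in\mathcal O$ we put $\Omega^c=\overline{\mathcal C}\setminus\Omega$, and $\sharp$ counts connected components. We fix $N$ such that $\mathcal O^N=\{\Omega\in\mathcal O:\sharp\,\Omega^c\le N\}$ is non-empty.

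- $H=L^2(\mathcal C)$ has scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. $V=H_0^1(\mathcal C)$ has scalar product $a(u,v)=\int\nabla u\cdot\nabla v\,dx$ and norm $\|\cdot\|_V$. Functions on $\Omega$ are extended by zero, so that $H_0^1(\Omega)$ is a closed subspace of $V$.

- Given $f\in L^2(0,T;H)$ and $\psi_0\in H$, the state $u\in C([0,T];L^2(\Omega))\cap L^2(0,T;H_0^1(\Omega))$ solves
$$\frac{d}{dt}(u,\varphi)+a(u,\varphi)=(f,\varphi)\quad\forall\varphi\in H_0^1(\Omega),\qquad u(0)=\psi_0|_\Omega. \tag{1}$$

- The cost is
$$J(\Omega)=\int_0^T\!\!\int_\Omega L(t,x,u,\nabla u)\,dx\,dt,\qquad 0\le L(t,x,z,p)\le c(|z|^2+|p|^2), \tag{2}$$
with $L$ continuous. The strict convexity in $p$ assumed in [3] will not be needed.

The continuous problem is to attain
$$\mathcal I=\inf_{\Omega\in\mathcal O^N}J(\Omega). \tag{3}$$

It is discretized as follows.

- $(\mathcal T_h)$ is a shape-regular family of triangulations of $\overline{\mathcal C}$ by closed triangles of diameter at most $h$. The class $\mathcal O_h$ consists of the interiors of unions of triangles, and $\mathcal O_h^N=\mathcal O_h\cap\mathcal O^N$.

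- For $\Omega_h\in\mathcal O_h$, the space $X_h\subset H_0^1(\Omega_h)$ consists of the continuous functions that are affine on each triangle and vanish on $\Omega_h^c$.

- Let $\Delta t=T/M$ and $t_k=k\Delta t$, and let $f^k$ be the mean of $f$ on $(t_{k-1},t_k)$. Starting from the $L^2$-projection $u^0$ of $\psi_0$ on $X_h$, one defines $u^1,\dots,u^M\in X_h$ by
$$\Big(\frac{u^k-u^{k-1}}{\Delta t},\varphi\Big)+a(u^k,\varphi)=(f^k,\varphi)\qquad\forall\varphi\in X_h. \tag{4}$$
We set $U(t)=u^k$ for $t_{k-1}<t\le t_k$.

- $J$ is replaced by a functional $J_h^{\Delta t}:\mathcal O_h^N\to\mathbf R$. The natural choice is
$$J_h^{\Delta t}(\Omega_h)=\Delta t\sum_{k=1}^M\int_{\Omega_h}L(t_k,x,u^k,\nabla u^k)\,dx. \tag{5}$$

The discrete problem is to attain
$$\mathcal I_h^{\Delta t}=\inf_{\Omega_h\in\mathcal O_h^N}J_h^{\Delta t}(\Omega_h). \tag{6}$$

The main result of [3], Theorem 2 there, says that the minima of (6) tend to $\mathcal I$ and that every $H^c$-accumulation point of discrete minimizers solves (3). Its hypothesis is that $J_h^{\Delta t}(\Omega_h)\to J(\Omega)$ whenever $\Omega_h\to\Omega$ in $H^c$. The proof quotes the compactness of $\mathcal O^N$ and the density of the discrete domains, and invokes the strong convergence of the discrete states. That convergence rests on Šverák's theorem, whose usual proof uses capacity theory (see [11]). It also requires the equivalence of $\gamma$- and Mosco convergence, a time-dependent version of the latter, summation by parts and the Aubin–Lions lemma.

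We simplify this argument in three ways.

1. Under the hypothesis of [3], no information on the states is needed. The complete proof consists of Section 2.1 and Step 1 in Section 4.

2. To treat the concrete functional (5) one does need the states. The part of Šverák's theorem that they require follows from one inequality, (8) below, obtained by integrating on circles. No capacity is used.

3. The discrete and continuous states are explicit functions of the corresponding elliptic Green operators. They therefore converge by polynomial approximation and dominated convergence, with no compactness argument in time.

The last two points give the conclusion for (5) with no convergence hypothesis. This is a strict extension: for some costs of the form (2), no discretization satisfies the hypothesis of [3] (Remark 1).

Several of the ideas have precedents. Covering by discs centred on the boundary goes back to Hayman [10], and inequality (8) is a weak relative of Ancona's Hardy inequality [1]. Davies [9] used Hardy inequalities to study domain perturbation. Closest to Section 2.2 is the work of Rösler and Stepanenko [13]. They deduce Mosco convergence from a Poincaré inequality near the boundary, under further assumptions on the limit domain. Here an $L^\infty$ term absorbs the small holes and makes the inequality uniform on all of $\mathcal O^N$. For the passage from resolvents to semigroups on varying domains, see Arendt [2] and Chill and ter Elst [6]. The polynomial argument is the classical one of [12, Theorem VIII.20]. The final comparison of minima is, as in [3], the standard argument of $\Gamma$-convergence [8].

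Apart from textbook analysis, we use only the estimate $\|\varphi-I_h\varphi\|_V\le Ch\|\varphi\|_{H^2(\mathcal C)}$ for the nodal P1 interpolant of $\varphi\in C_c^\infty(\mathcal C)$ on shape-regular meshes [7].

Section 2 contains the results on varying domains, Section 3 the convergence of the scheme and Section 4 the main theorem. Section 5 gives our conclusions.

## 2 Preliminaries

### 2.1 Hausdorff convergence

For $\Omega\in\mathcal O$ and $x\in\overline{\mathcal C}$, let $d_\Omega(x)=\operatorname{dist}(x,\Omega^c)$. The distance $d_{H^c}$ between two open sets is the Hausdorff distance between their complements, that is,
$$d_{H^c}(\Omega_1,\Omega_2)=\max_{\overline{\mathcal C}}|d_{\Omega_1}-d_{\Omega_2}|. \tag{7}$$
The notation $\Omega_n\to\Omega$ always refers to this distance.

The compactness of $\mathcal O^N$ and the density of the discrete domains are known ([14, 11] and [4, 5], respectively). Both have short proofs.

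**Lemma 1.** *The class $\mathcal O^N$ is $H^c$-compact.*

*Proof.* Let $\Omega_n\in\mathcal O^N$. By Ascoli's theorem, a subsequence of the 1-Lipschitz functions $d_{\Omega_n}$ converges uniformly to some $d$. The compact set $K=\{d=0\}$ contains $\partial\mathcal C$, so $K=\Omega^c$ for some $\Omega\in\mathcal O$. Since $d$ is 1-Lipschitz, $d\le d_\Omega$. Conversely, points of $\Omega_n^c$ nearest to a given $x$ accumulate at some $y\in K$ with $|x-y|=d(x)$. Hence $d=d_\Omega$ and $\Omega_n\to\Omega$.

Suppose that $\sharp K>N$. Splitting a disconnected piece $N$ times, we partition $K$ into $N+1$ non-empty compact sets. For small $\varepsilon$ their open $\varepsilon$-neighbourhoods are disjoint. For large $n$ these neighbourhoods cover $\Omega_n^c$ and each of them meets it. This contradicts $\sharp\,\Omega_n^c\le N$. $\square$

**Lemma 2.** *For $\Omega\in\mathcal O$, let $\Omega^h\in\mathcal O_h$ be the interior of the union of the triangles contained in $\Omega$. Then $\Omega^h\subset\Omega$ and $d_{H^c}(\Omega^h,\Omega)\le h$. If $\Omega\in\mathcal O^N$, then $\Omega^h\in\mathcal O_h^N$.*

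*Proof.* Let $F$ be the union of the triangles contained in $\Omega$. Let $K$ be the union of the others, namely those that meet $\Omega^c$. Since $\partial\mathcal C\subset K$, the set $\overline{\mathcal C}\setminus K$ is open, and it lies in $F$. No point of $K$ is interior to $F$, because it is a limit of interior points of a triangle of $K$. Thus $(\Omega^h)^c=K$.

Now $K$ contains $\Omega^c$, and each of its triangles is connected, meets $\Omega^c$ and has diameter at most $h$. So $K$ lies within distance $h$ of $\Omega^c$, and each component of $K$ contains a component of $\Omega^c$. $\square$

### 2.2 The Dirichlet condition on varying domains

**Lemma 3.** *If $\Omega\in\mathcal O^N$, $v\in H_0^1(\Omega)\cap L^\infty$ and $r>0$, then*
$$\int_{\{d_\Omega<r\}}v^2\,dx\le400\,r^2\big(\|v\|_V^2+N\|v\|_\infty^2\big). \tag{8}$$

*Proof.* Take a maximal set of points $z\in\Omega^c$ at mutual distances at least $r$. The open discs $B_z=B(z,2r)$ cover $\{d_\Omega<r\}$. Any point $x$ lies in at most 25 of them, since the corresponding discs $B(z,r/2)$ are disjoint and contained in $B(x,5r/2)$.

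Call $B_z$ *good* if every circle $|x-z|=\rho$ with $0<\rho<2r$ meets $\Omega^c$. A function $\varphi\in C_c^\infty(\Omega)$ vanishes at some point of each such circle. The Poincaré inequality on an interval of length $2\pi\rho$, with zero end values, gives
$$\int_{|x-z|=\rho}\varphi^2\le4\rho^2\int_{|x-z|=\rho}|\nabla\varphi|^2 .$$
Integrating in $\rho$ and using density, we get $\int_{B_z}v^2\le16r^2\int_{B_z}|\nabla v|^2$. The good discs therefore contribute at most $25\cdot16\,r^2\|v\|_V^2$.

If $B_z$ is not good, one of these circles misses $\Omega^c$, so $B_z$ contains the whole component of $\Omega^c$ through $z$. Each component is contained in at most 25 discs. Hence at most $25N$ discs are not good, and each contributes at most $4\pi r^2\|v\|_\infty^2\le16r^2\|v\|_\infty^2$. $\square$

The next lemma is the essential part of Šverák's theorem [14].

**Lemma 4.** *Let $\Omega_n\in\mathcal O^N$ and $\Omega_n\to\Omega$. If $v_n\in H_0^1(\Omega_n)$ and $v_n\rightharpoonup v$ in $V$, then $v\in H_0^1(\Omega)$.*

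*Proof.* Let $w_n$ and $w$ be the truncations of $v_n$ and $v$ at the levels $\pm m$. Since $w\to v$ in $V$ as $m\to\infty$, it suffices to prove $w\in H_0^1(\Omega)$ for fixed $m$.

We have $w_n\in H_0^1(\Omega_n)$ and $\|w_n\|_V\le\|v_n\|_V$, and $w_n\to w$ in $H$ by Rellich's theorem. For fixed $r$ and large $n$, (7) gives $\{d_\Omega<2r\}\subset\{d_{\Omega_n}<3r\}$. Applying (8) to $w_n$ and letting $n\to\infty$, we find
$$\int_{\{d_\Omega<2r\}}w^2\,dx\le A^2r^2,$$
with $A$ independent of $r$.

The function $\eta_r=\min\{1,(d_\Omega/r-1)^+\}$ is $1/r$-Lipschitz, has compact support in $\Omega$ and equals 1 on $\{d_\Omega\ge2r\}$. Therefore $\eta_rw\in H_0^1(\Omega)$, and
$$\|\eta_rw-w\|\le Ar,\qquad\|\eta_rw\|_V\le\|w\|_V+A .$$
So $\eta_rw\rightharpoonup w$ in $V$ as $r\to0$. The subspace $H_0^1(\Omega)$ is weakly closed, hence it contains $w$. $\square$

## 3 Convergence of the numerical scheme

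Limits as $h,\Delta t\to0$ are taken along arbitrary sequences $(h_n,\tau_n)\to(0,0)$, where $\tau_n$ is the time step. Throughout this section $\Omega_n\in\mathcal O_{h_n}^N$ and $\Omega_n\to\Omega$. We write $X_n$, $u_n^0$ and $U_n$ for the finite element space, the initial value and the discrete state on $\Omega_n$, and $u$ for the solution of (1).

**Proposition 1.** *For almost every $t\in(0,T)$, $U_n(t)\to u(t)$ in $V$. If moreover*
$$\limsup_n\|u_n^0\|\le\|\psi_0\|_{L^2(\Omega)}, \tag{9}$$
*then $U_n\to u$ in $L^2(0,T;V)$.*

Condition (9) holds whenever $\Omega_n\subset\Omega$, because $\|u_n^0\|\le\|\psi_0\|_{L^2(\Omega_n)}$. The energy argument of [3] also uses the convergence of the norms of the initial data.

We first write the states explicitly. For a closed subspace $X$ of $V$, define the Green operator $G_X:H\to X$ by
$$a(G_Xg,\varphi)=(g,\varphi)\qquad\forall\varphi\in X .$$
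If $\kappa$ is the Poincaré constant of $\mathcal C$, then $\|G_Xg\|_V\le\kappa\|g\|$. As an operator on $H$, $G_X$ is compact and self-adjoint, with spectrum in $[0,\kappa^2]$ and kernel $X^\perp$. The closure of $X$ in $H$ thus has an orthonormal basis $(e_i)$ with
$$G_Xe_i=\lambda_i^{-1}e_i,\qquad a(e_i,e_j)=\lambda_i\delta_{ij}.$$

Put $G=G_{H_0^1(\Omega)}$ and $G_n=G_{X_n}$. Testing (1) with the eigenfunctions of $G$ gives
$$u(t)=S(t)\psi_0+\int_0^tS(t-s)f(s)\,ds,\qquad S(t)g=\sum_ie^{-t\lambda_i}(g,e_i)e_i . \tag{10}$$

The scheme (4) reads $u^k=R_n(u^{k-1}+\tau_nf^k)$, where $R_n=G_n(G_n+\tau_n)^{-1}$. Since $R_n$ vanishes on $X_n^\perp$, we have $R_nu_n^0=R_n\psi_0$, and iteration gives
$$U_n(t)=R_n^k\psi_0+\int_0^{k\tau_n}R_n^{\,k+1-\lceil s/\tau_n\rceil}f(s)\,ds,\qquad k=\lceil t/\tau_n\rceil . \tag{11}$$
In the eigenbasis of $G_n$, Bernoulli's inequality yields
$$\|R_n^kg\|_V^2=\sum_i\frac{\lambda_i\,(g,e_i)^2}{(1+\tau_n\lambda_i)^{2k}}\le\frac{\|g\|^2}{k\tau_n},\qquad k\ge1. \tag{12}$$

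Two lemmas allow us to pass from (11) to (10). The first is the elliptic convergence result of [4, 5].

**Lemma 5.** *If $g_n\to g$ in $H$, then $G_ng_n\to Gg$ in $V$.*

*Proof.* The sequence $v_n=G_ng_n$ is bounded in $V$. By Lemma 4, the weak limit $v$ of any weakly convergent subsequence lies in $H_0^1(\Omega)$.

Let $\varphi\in C_c^\infty(\Omega)$. For large $n$ we have $d_{\Omega_n}>h_n$ on the support of $\varphi$. Then $\varphi$ vanishes on every triangle that meets $\Omega_n^c$, so $I_{h_n}\varphi\in X_n$. Passing to the limit in $a(v_n,I_{h_n}\varphi)=(g_n,I_{h_n}\varphi)$ gives $a(v,\varphi)=(g,\varphi)$.

Hence $v=Gg$, and the whole sequence converges weakly. It converges strongly because $\|v_n\|_V^2=(g_n,v_n)\to(g,v)=\|v\|_V^2$. $\square$

**Lemma 6.** *If $k_n$ are positive integers with $k_n\tau_n\to t>0$, then $R_n^{k_n}g\to S(t)g$ in $V$ for every $g\in H$.*

*Proof.* We may assume $k_n\ge2$. Write $R_n^{k_n}=G_n\phi_n(G_n)$ and $S(t)=G\phi(G)$, where
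$$\phi_n(1/\lambda)=\lambda(1+\tau_n\lambda)^{-k_n},\qquad\phi(1/\lambda)=\lambda e^{-t\lambda},\qquad\phi_n(0)=\phi(0)=0 .$$
These functions are continuous, and $\phi_n\to\phi$ uniformly on $[0,\kappa^2]$. Indeed, the convergence is uniform for bounded $\lambda$. For large $\lambda$ they are all $O(1/\lambda)$, uniformly in $n$, since the binomial formula gives $(1+\tau_n\lambda)^{k_n}\ge(k_n\tau_n\lambda)^2/4$.

For any polynomial $P$, with supremum norms taken on $[0,\kappa^2]$,
$$\|\phi_n(G_n)g-\phi(G)g\|\le\big(\|\phi_n-P\|_\infty+\|\phi-P\|_\infty\big)\|g\|+\|P(G_n)g-P(G)g\| .$$
The last term tends to zero by repeated use of Lemma 5. Weierstrass' theorem then gives $\phi_n(G_n)g\to\phi(G)g$ in $H$. One more application of Lemma 5 proves the claim. $\square$

*Proof (of Proposition 1).* Write (11) as $U_n=y_n+w_n$ and (10) as $u=y+w$, where $w_n$ and $w$ are the integral terms.

*The source term.* Let
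$$b(t)=\int_0^T|t-s|^{-1/2}\|f(s)\|\,ds .$$
By Young's inequality $b\in L^2(0,T)$. Fix $t\in(0,T)$ with $b(t)<\infty$. The exponent $m=k+1-\lceil s/\tau_n\rceil$ in (11) satisfies
$$|t-s|\le m\tau_n\le|t-s|+2\tau_n .$$
Extend the integrand of (11) by zero for $s>k\tau_n$. By (12), its norm in $V$ is at most $|t-s|^{-1/2}\|f(s)\|$. For $s<t$ it tends to $S(t-s)f(s)$ in $V$ by Lemma 6, and for $s>t$ it is eventually zero. Dominated convergence in $s$ gives $w_n(t)\to w(t)$ in $V$. Since $\|w_n(t)\|_V\le b(t)$, dominated convergence in $t$ gives $w_n\to w$ in $L^2(0,T;V)$.

*The initial term.* The functions $y_n(t)=R_n^{\lceil t/\tau_n\rceil}\psi_0$ and $y(t)=S(t)\psi_0$ are defined for all $t>0$, and $y_n(t)\to y(t)$ in $V$ by Lemma 6. This proves the first assertion.

Summing the geometric series in (12), and integrating the exponentials in (10), we obtain
$$\int_0^\infty\|y_n\|_V^2\,dt=\sum_i\frac{(\psi_0,e_i)^2}{2+\tau_n\lambda_i}\le\frac12\|u_n^0\|^2,\qquad\int_0^\infty\|y\|_V^2\,dt=\frac12\|\psi_0\|_{L^2(\Omega)}^2 .$$
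Fatou's lemma, applied to $2\|y_n\|_V^2+2\|y\|_V^2-\|y_n-y\|_V^2\ge0$, now yields
$$\limsup_n\int_0^\infty\|y_n-y\|_V^2\,dt\le\limsup_n\|u_n^0\|^2-\|\psi_0\|_{L^2(\Omega)}^2 .$$
Under (9) the right-hand side is at most zero. $\square$

## 4 Convergence of discrete optimal shapes

We abbreviate $J_n=J_{h_n}^{\tau_n}$ and $\mathcal I_n=\mathcal I_{h_n}^{\tau_n}$. Case (H1) below is Theorem 2 of [3]. In that case the form (2) of $J$ plays no role.

**Theorem 1.** *Assume one of the following conditions.*

*(H1) For all $(h_n,\tau_n)\to(0,0)$ and all $\Omega_n\in\mathcal O_{h_n}^N$ with $\Omega_n\to\Omega$, one has $J_n(\Omega_n)\to J(\Omega)$.*

*(H2) $J$ is given by (2), with $L$ continuous, and $J_h^{\Delta t}$ is given by (5).*

*Then problem (3) has a solution, and:*

*(a) problem (6) has a solution for every $h$ and $\Delta t$;*

*(b) every $H^c$-accumulation point of solutions of (6), as $h,\Delta t\to0$, solves (3);*

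*(c) $\mathcal I_h^{\Delta t}\to\mathcal I$ as $h,\Delta t\to0$.*

*Proof (of Theorem 1).* The argument uses two properties:
$$J(\Omega)\le\liminf_nJ_n(\Omega_n)\qquad\text{if }\Omega_n\in\mathcal O_{h_n}^N\text{ and }\Omega_n\to\Omega, \tag{13}$$
$$J(\Omega)=\lim_nJ_n(\Omega^{h_n})\qquad\text{if }\Omega\in\mathcal O^N . \tag{14}$$
Here $\Omega^h$ is the inner approximation of Lemma 2. Under (H1), both properties are immediate from that lemma.

*Step 1: (13) and (14) imply the conclusion.* The class $\mathcal O_h^N$ is finite, and it is non-empty by Lemma 2. This gives (a).

Let $\Omega_n^*$ be discrete minimizers. Consider any subsequence converging to some $\Omega^*$. By Lemma 1 such subsequences exist and $\Omega^*\in\mathcal O^N$. Along it, for every $\Omega\in\mathcal O^N$,
$$J(\Omega^*)\le\liminf_n\mathcal I_n\le\limsup_n\mathcal I_n\le\lim_nJ_n(\Omega^{h_n})=J(\Omega).$$
Thus $\Omega^*$ solves (3), which proves existence and (b). Taking $\Omega=\Omega^*$ shows that $\mathcal I_n\to\mathcal I$ along the subsequence. By Lemma 1, every subsequence contains one of this kind, so (c) follows. The proof under (H1) is complete.

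*Step 2: (H2) implies (13) and (14).* Let $Q=(0,T)\times\mathcal C$, and let $\Omega_n\in\mathcal O_{h_n}^N$ converge to $\Omega$. Since $L(t,x,0,0)=0$, we have $J_n(\Omega_n)=\int_QL_n$ and $J(\Omega)=\int_QL_\infty$, where
$$L_n=L\big(\tau_n\lceil t/\tau_n\rceil,x,U_n,\nabla U_n\big),\qquad L_\infty=L(t,x,u,\nabla u).$$

By Proposition 1, $(U_n,\nabla U_n)\to(u,\nabla u)$ in measure on almost every time slice, and hence in measure on $Q$. It suffices to prove (13) and (14) along some subsequence of any given subsequence. We may therefore assume convergence almost everywhere. Then $0\le L_n\to L_\infty$ almost everywhere, and Fatou's lemma gives (13).

If $\Omega_n=\Omega^{h_n}$, then $\Omega_n\subset\Omega$ and (9) holds. By Proposition 1, the majorants $c(|U_n|^2+|\nabla U_n|^2)$ of $L_n$ converge in $L^1(Q)$. So $(L_n)$ is uniformly integrable, and Vitali's theorem gives (14). $\square$

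*Remark 1.* The last paragraph applies to any convergent sequence satisfying (9). In particular, the functional (5) satisfies (H1) when $\psi_0=0$. For other initial data, (H1) may fail for every discretization.

To see this, take $\mathcal C=(0,1)^2$, $f=0$, $\psi_0=1$ and $L=|p|^2$. Let $D_m$ be the square with the segments $x_1=j/m$ removed. Then $D_m\in\mathcal O^1$ and $D_m\to\emptyset$. The state $u_m$ on $D_m$ satisfies $\|u_m(T)\|\le e^{-\pi^2m^2T}$, so the energy identity gives
$$J(D_m)=\tfrac12\big(1-\|u_m(T)\|^2\big)\to\tfrac12,\qquad\text{whereas }J(\emptyset)=0 .$$
If (H1) held, (14) would provide $h_m,\tau_m\le1/m$ with $|J_{h_m}^{\tau_m}(D_m^{h_m})-J(D_m)|\le1/m$. Since $D_m^{h_m}\to\emptyset$, this contradicts (H1). The example is covered by (H2). It also shows that (9) cannot be omitted from the second assertion of Proposition 1.

*Remark 2.* Theorem 1 remains true with the constraint $\omega\subset\Omega$, for a fixed open set $\omega$ contained in some member of $\mathcal O^N$, if the discrete constraint is $\omega^h\subset\Omega_h$. Indeed, $\omega\subset\Omega$ implies $\omega^h\subset\Omega^h$, so the competitors in Step 1 are admissible. Moreover, $\omega^{h_n}\subset\Omega_n$ implies $d_\omega-h_n\le d_{\Omega_n}$, so every limit domain contains $\omega$.

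## 5 Conclusions

The theorem of Cea and Zuazua follows from the compactness of $\mathcal O^N$ and from the fact that discarding the triangles which meet $\Omega^c$ creates no new hole.

For the costs (2) and their discretization (5), the convergence hypothesis can be dropped. Inequality (8) preserves the Dirichlet condition in the limit, and the explicit formulas (10) and (11) carry elliptic convergence over to the heat equation. Fatou's lemma then gives the lower bound for the cost, and approximation from inside gives the upper bound.

No relation between $h$ and $\Delta t$ and no regularity of the domains are required. The argument gives no rate of convergence.

## References

1. Ancona, A.: On strong barriers and an inequality of Hardy for domains in $\mathbf R^n$. *J. London Math. Soc.* (2), 34, 274–290, (1986).
2. Arendt, W.: Approximation of degenerate semigroups. *Taiwanese J. Math.*, 5, 279–295, (2001).
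3. Cea, M., Zuazua, E.: Finite element approximation of 2D parabolic optimal design problems. In *Numerical Mathematics and Advanced Applications*, 151–176, Springer, Berlin, (2006).
4. Chenais, D., Zuazua, E.: Finite element approximation for elliptic shape-optimization problems. *C. R. Math. Acad. Sci. Paris*, 338, 729–734, (2004).
5. Chenais, D., Zuazua, E.: Finite-element approximation of 2D elliptic optimal design. *J. Math. Pures Appl.*, 85, 225–249, (2006).
6. Chill, R., ter Elst, A. F. M.: Weak and strong approximation of semigroups on Hilbert spaces. arXiv:1609.00040, (2016).
7. Ciarlet, P. G.: *The Finite Element Method for Elliptic Problems*. North-Holland, Amsterdam, (1978).
8. Dal Maso, G.: *An Introduction to $\Gamma$-Convergence*. Birkhäuser, Boston, (1993).
9. Davies, E. B.: Eigenvalue stability bounds via weighted Sobolev spaces. *Math. Z.*, 214, 357–371, (1993).
10. Hayman, W. K.: Some bounds for principal frequency. *Applicable Anal.*, 7, 247–254, (1978).
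11. Henrot, A., Pierre, M.: *Variation et optimisation de formes*. Mathématiques et Applications, 48, Springer, Berlin, (2005).
12. Reed, M., Simon, B.: *Methods of Modern Mathematical Physics I: Functional Analysis*. Academic Press, New York, (1980).
13. Rösler, F., Stepanenko, A.: Computing eigenvalues of the Laplacian on rough domains. arXiv:2104.09444, (2021).
14. Šverák, V.: On optimal shape design. *J. Math. Pures Appl.*, 72, 537–551, (1993).
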